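# How Much Accuracy Survives Fairness with Overlapping Groups?

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity on all intersections of the sensitive attributes can reduce a perfect $K$-class classifier to accuracy $1/K$. We determine what remains when parity is imposed only on the overlapping groups defined by at most $k$ attributes. For any number of mutually independent attributes whose values have probability at least $\pi$, the worst-case surviving fraction of the Bayes accuracy is
$$(1+o(1))\,\frac{\pi^{k-2m}\,m!}{(\kappa\ln K)^m},\qquad m=\lfloor k/2\rfloor,$$
as $K\to\infty$, where $\kappa$ is an explicit function of $\pi$. A plurality vote is the costliest label. For two classes and $k=1$, every nearly fair classifier can be made exactly fair by changing at most about $23.9\%$ of its decisions. Majority attains this constant.

## 1 Introduction

A designer with several sensitive attributes must decide which of their combinations to protect. Yang, Cisse and Koyejo (2020) compare *independent group fairness*, which constrains each attribute separately, with *intersectional group fairness*, which constrains every full combination. They give the form of the Bayes-optimal multiclass classifier for these and other families of groups.

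Their appendix examines three independent binary attributes. There the weaker constraint gives a smaller error, by a surprising route. The intersection with the highest base rate, $0.864$, is accepted at rate $0.464$. The one with the lowest base rate, $0.256$, is accepted at rate $0.656$. One example cannot show whether this advantage is always available. Every new attribute brings new constraints, so the advantage might vanish as attributes accumulate.

We ask: *how much accuracy does overlapping group fairness leave, whatever the label and however many attributes there are?* We keep the example's assumption that the attributes are mutually independent, and answer the question for demographic parity.

- **A sharp law at every order.** We find the worst-case surviving accuracy, with its leading constant, for the groups defined by at most $k$ attributes (Theorem 3.1). The guarantee is uniform in the number of attributes and is polylogarithmic in $K$.
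- **A construction.** The fair classifier runs the original one with a fixed probability. Otherwise it runs a compensating rule that reads only the attributes.
- **Two classes.** We find the largest possible cost of passing from approximate to exact independent group fairness (Theorem 5.1). In the extremal case, every optimal classifier reverses the extreme intersections, as in the three-attribute example.

The closest earlier bounds either require a small aggregate disparity or concern a single point of the attribute space. Ours hold for every classifier on any number of attributes. Section 5.1 gives the comparison.

## 2 Problem Setup and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $L=\ln K$. Proofs are in the appendix.

**Group notation.** There are $M$ attributes $A=(A_1,\dots,A_M)$, each with finitely many values. The groups of order $k$ are
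$$\mathcal G_k=\big\{\{A_I=s\}: I\subseteq[M],\ |I|\le k,\ s\text{ a value of }A_I\big\}.$$
In the terminology of Yang et al. (2020), $\mathcal G_1$ gives the independent groups and $\mathcal G_M$ the gerrymandering groups. The latter include all intersections.

**Assumption 2.1.** The attributes are mutually independent, and each value of each attribute has probability at least $\pi\in(0,1/2]$.

We denote the law of $A$ by $\mu=\prod_i\mu_i$.

**Probabilistic notation.** An instance is $X=(Z,A)$ and its label is $Y\in[K]$. The law of $(Z,Y)$ given $A$ is arbitrary. A randomized classifier $h$ maps instances to the probability simplex $\Delta^K$. Its *rate function* is $r(a)=\mathbb E[h(X)\mid A=a]$.

**Fairness constraints.** A classifier is *$k$-fair* if $\mathbb E[h\mid g]=\mathbb E[h]$ for every $g\in\mathcal G_k$. Let $\mathcal P_k$ be the span of the functions of at most $k$ attributes, and let $\mathcal P_k^0$ be its mean-zero part. Then $h$ is $k$-fair exactly when
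$$\mathbb E[h_j(X)\,\ell(A)]=0\qquad\text{for all }j\in[K],\ \ell\in\mathcal P_k^0 .$$

**Performance metrics.** Accuracy is $\operatorname{acc}(h)=\mathbb E[h_Y(X)]$. We study
$$R_\pi(K,k)=\inf\ \frac{\sup\{\operatorname{acc}(h): h\text{ is }k\text{-fair}\}}{\sup_h\operatorname{acc}(h)},$$
where the infimum is over all $M$ and all distributions satisfying Assumption 2.1.

## 3 Accuracy of Bayes-Optimal Classifiers

Put $m=\lfloor k/2\rfloor$ and
$$\kappa=\frac{1-2\pi}{\pi(1-\pi)\ln\frac{1-\pi}{\pi}},\qquad \alpha=\frac{\pi^{k-2m}\,m!}{(\kappa\ln K)^m},$$
with the limiting value $\kappa=2$ at $\pi=1/2$.

**Theorem 3.1.** *Fix $\pi$ and $k\ge1$. Then $R_\pi(K,k)=(1+o(1))\alpha$ as $K\to\infty$. More precisely, there are numbers $\varepsilon_K\to0$, depending only on $\pi$ and $k$, with the following properties.*

1. *Under Assumption 2.1, every classifier $h$ admits a $k$-fair classifier $h'$ with $h'_j(x)\ge(1-\varepsilon_K)\,\alpha\,h_j(x)$ for all $j$ and $x$.*
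2. *Some distribution satisfying Assumption 2.1 has Bayes accuracy $1$, while every $k$-fair classifier has accuracy at most $(1+\varepsilon_K)\alpha$.*

Part 1 is pointwise. It therefore preserves the same fraction of every nonnegative linear function of the confusion matrix, including weighted and ordinal accuracy.

**Table 1.** Leading term of the surviving fraction for balanced binary attributes.

| Order | $1$ | $2$ | $3$ | $4$ | $5$ | All intersections |
|---|---|---|---|---|---|---|
| Fraction | $\frac12$ | $\frac1{2\ln K}$ | $\frac1{4\ln K}$ | $\frac1{2\ln^2K}$ | $\frac1{4\ln^2K}$ | $\frac1K$ |

Moving to an odd order costs a factor $\pi$, and moving to an even order costs a factor of order $1/\ln K$. The next bounds are coarser, but they hold for finite $K$ and allow $k$ to grow.

**Proposition 3.2.** *For every $K$, $R_\pi(K,1)\ge\pi$. There is $c=c(\pi)>0$ such that, for $1\le k\le\ln K$,*
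$$c^k\Big(\frac{k}{\ln K}\Big)^m\le R_\pi(K,k)\le\Big(\frac{k}{\ln K}\Big)^m .$$
*For $k\ge\log_2K$, we have $1/K\le R_\pi(K,k)\le2/K$.*

### 3.1 Plurality is the costliest label

The extremal distribution gives each class its own block of Bernoulli$(\pi)$ attributes: $n=\Theta(\ln K)$ votes and one flag. A block's score is its flag times its number of votes equal to $1$. The label is the block with the highest score. Ties are broken by a uniformly random ordering stored in $Z$.

This label is already almost fair. By symmetry, conditioning on a group in $\mathcal G_k$ changes its law by at most $k\pi^{-k}/K$ in total variation. The entire loss comes from removing this small violation.

A label that simply copies $n=\log_2K$ balanced bits is cheaper at order two. If $n+1$ is a power of two, adding a random word of the simplex code to that label gives a $2$-fair classifier. Its accuracy is $1/(n+1)$, asymptotically $2\ln2$ times the worst case.

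**Remark.** Pairwise independence cannot replace Assumption 2.1. Let $Y$ be uniform on $\mathbb F_2^n$, and take all its nonzero parities as attributes. For a $1$-fair classifier, every nonconstant Fourier coefficient of $\mathbb E[h_j\mid Y]$ vanishes. Its accuracy is therefore $2^{-n}=1/K$.

## 4 Construction

Fix a classifier with rate function $r$. In this section and its proofs, implicit constants depend only on $\pi$, $k$ and the smoothing parameter $\gamma$ introduced below. Asymptotic statements are for $K\to\infty$.

Let $x_i=x_i(A_i)$ be a vector listing an orthonormal basis of the mean-zero functions of $A_i$. Then $|x_i(a)|^2=1/\mu_i(a)-1\le1/\pi$. For a tuple $v=(v_1,\dots,v_M)$ of vectors of these dimensions, write
$$v_S=\bigotimes_{i\in S}v_i,\qquad v^{[d]}=(v_S)_{|S|=d}.$$
Note that $|v^{[d]}|\le|v|^d$. The coordinates of $x^{[1]},\dots,x^{[k]}$ form an orthonormal basis of $\mathcal P_k^0$.

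For an $\mathbb R^K$-valued function $w$ of the attributes, define its *disparity at level $d$* by
$$\|w\|_{(d)}=\sum_{j=1}^K\big|\mathbb E[w_j(A)\,x^{[d]}]\big| .$$
A classifier is $k$-fair exactly when these seminorms vanish on its rate function for $1\le d\le k$.

### 4.1 Reflection and repair

Let $\rho=\pi/(1-\pi)$. On attribute $i$, consider the kernel
$$T_i(a,a')=(1+\rho)\mu_i(a')-\rho\,\mathbf 1\{a=a'\}.$$
It is a Markov kernel because $\mu_i(a')\ge\pi$. The product $T=\bigotimes_iT_i$ is self-adjoint on $L^2(\mu)$ and multiplies $x^{[d]}$ by $(-\rho)^d$. Define
$$w^0=\begin{cases}r,&k\text{ even},\\ r+\rho^{-k}Tr,&k\text{ odd}.\end{cases}\tag{1}$$
Then $w^0\ge r$, and its coordinates have constant sum. For odd $k$, passing from $r$ to $w^0$ cancels level $k$ and multiplies level $2m$ by $1+1/\rho=1/\pi$.

Small disparities can be removed at small cost.

**Lemma 4.1.** *Suppose $\sum_jw_j$ is constant, and let $\beta=2(3/\pi)^k\sum_{d=1}^k\|w\|_{(d)}$. Some $\Delta^K$-valued function $\tilde r$ of the attributes satisfies $\|w+\beta\tilde r\|_{(d)}=0$ for $1\le d\le k$.*

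### 4.2 The drift of a classifier

To obtain the leading constant, we must cancel level $2m$ efficiently. We first describe it by a single random vector. Draw $A\sim\mu$, draw a predicted class $J\sim r(A)$, and set
$$u_i=\mathbb E[x_i\mid J,A_1,\dots,A_{i-1}],\qquad u=(u_1,\dots,u_M),\qquad V=\frac{|u|^2}{\kappa L}.$$

**Lemma 4.2.** *For $1\le d\le k$:*

- *(a) $\mathbb E(V^d-1)_+=O(L^{-1/2})$.*
- *(b) If $u'$ is an independent copy of $u$, then $\mathbb E\langle u,u'\rangle^2=O(L)$.*
- *(c) $\sum_j\big|\mathbb E[\mathbf 1\{J=j\}(x^{[d]}-u^{[d]})]\big|=O(L^{(d-1)/2})$.*

Thus, to leading order, each class shifts the attributes by a random vector of length at most $\sqrt{\kappa L}$. Two independent long shifts are nearly orthogonal.

### 4.3 The balancing classifier

Suppose $m\ge1$. Let $G$ be a standard Gaussian, and let $H_d$ be the monic Hermite polynomials orthogonal for its law. Let $W$, independent of $G$, have the $m$-point Gauss–Hermite quadrature law. This law is symmetric, is supported on the zeros of $H_m$, and matches the first $2m-1$ moments of $G$. Since $H_{2m}-H_m^2$ has degree below $2m$,
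$$\mathbb EH_{2m}(W)=\mathbb E[H_{2m}(G)-H_m(G)^2]=-m!.$$

Fix $\gamma\in(0,1)$. Let $\psi$ be the density of $\gamma W+\sqrt{1-\gamma^2}\,G$ relative to the law of $G$. It is a finite positive combination of Gaussian bumps, so it is a Schwartz function. By Mehler's formula, $\mathbb E[\psi(G)H_d(G)]=\gamma^d\,\mathbb EH_d(W)$. Hence $\mathbb E\psi(G)=1$ and
$$\mathbb E[\psi(G)H_d(G)]=-\gamma^{2m}m!\,\mathbf 1\{d=2m\},\qquad1\le d\le2m+1.\tag{2}$$

We apply $\psi$ in the direction of the drift. Put $p_j=\mathbb P(J=j)$, $v=u/|u|$ and $\tau=\min(V^m,1)$. When $u=0$, take any unit vector $v$. Define
$$f_j(a)=\mathbb E\Big[\mathbf 1\{J=j\}\big(1-\tau+\tau\,\psi(\langle v,x(a)\rangle)\big)\Big],\qquad f=\sum_jf_j,$$
where $a$ is fixed and the expectation is over $(J,u)$. Finally, let
$$b_j=\frac{f_j}{\max(f,1)}+p_j(1-f)_+ .$$
The function $b$ takes values in $\Delta^K$.

**Lemma 4.3.** *For $1\le d\le2m+1$ with $d\ne2m$, we have $\|b\|_{(d)}=O(L^{-1/4})$. Moreover,*
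$$\Big\|b+\frac{\gamma^{2m}m!}{(\kappa L)^m}\,r\Big\|_{(2m)}=O(L^{-1/4}).$$

The fair rate function is obtained by forming $\gamma^{2m}\alpha\,w^0+b$, applying Lemma 4.1, and normalizing.

## 5 Two Classes

For $K=2$, a label equal to one balanced attribute already reduces fair accuracy to $1/2$. The informative case is the one in which no single attribute shows a large disparity.

Let $h(x)\in[0,1]$ now denote the acceptance probability. Its *violation* is $\max_{g\in\mathcal G_1}|\mathbb E[h\mid g]-\mathbb Eh|$. Let $\bar\Phi$ be the standard Gaussian upper tail. For $p\in(0,1)$, define
$$t_p=\bar\Phi^{-1}(p),\qquad s_p=\sqrt{t_p^2+2\ln2},\qquad\Psi(p)=2\bar\Phi(s_p),$$
and set $\Psi(0)=\Psi(1)=0$. The maximum of $\Psi$ is $\Psi(1/2)=2\bar\Phi(\sqrt{2\ln2})\approx0.239$.

**Theorem 5.1.**

1. *Under Assumption 2.1, let $h$ have acceptance rate $p$ and violation at most $\nu$. Some $1$-fair $h'$ satisfies*
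$$\mathbb E|h-h'|\le\Psi(p)+C_\pi\sqrt\nu .$$
2. *Let $S$ be the standardized sum of $M$ independent Bernoulli$(\pi)$ attributes, and let $Y=\mathbf 1\{S>t_p\}$. As $M\to\infty$, the violation of the perfect classifier tends to $0$, and the least error of a $1$-fair classifier tends to $\Psi(p)$. The rate functions of optimal $1$-fair classifiers satisfy*
$$\mathbb E\big|r(A)-\mathbf 1\{S<-s_p\}-\mathbf 1\{t_p<S\le s_p\}\big|\to0 .$$

Let $\mathcal E^*(\nu)$ be the least error at violation $\nu$. For non-overlapping groups, moving each group to the overall rate gives $\mathcal E^*(0)-\mathcal E^*(\nu)\le\nu$. For independent groups, Theorem 5.1 shows that the worst-case difference tends to $0.239\ldots$ as $\nu\downarrow0$.

For majority, intersectional fairness leaves limiting accuracy $1/2$, while independent group fairness leaves about $76.1\%$. The optimal classifier achieves this by rejecting the top $11.95\%$ of the population and accepting the bottom $11.95\%$. The reversal seen by Yang et al. (2020) therefore persists with many attributes, and optimality forces it.

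### 5.1 Additional Related Work

Kearns et al. (2018) introduced fairness gerrymandering. Molina and Loiseau (2022) bound intersectional violations using marginal ones. For disjoint groups, Xian, Yin and Zhao (2023) express the optimal fair error as a Wasserstein barycenter problem. Xian and Zhao (2024) and Yang, Huang and Chang (2025) characterize optimal classifiers with several attributes. These characterizations describe the optimum for a given distribution, whereas we determine its worst-case value.

On uniform bits, $k$-fairness is correlation immunity (Siegenthaler, 1984). Dachman-Soled et al. (2015) relate distance from resilience to $L^1$ approximation. They also show that small low-degree Fourier weight implies closeness to a resilient function. O'Donnell and Zhao (2018) prove an analogous bound for distributions. Lemma 4.1 adapts the duality and hypercontractivity arguments of these works to $K$ classes. Such arguments lose factors exponential in $k$. They suffice for Proposition 3.2, but give neither of our sharp constants.

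Rao (1947), Benjamini, Gurel-Gurevich and Peled (2012), and Peled, Yadin and Yehudayoff (2011) bound the size or largest atom of a $k$-wise independent distribution in terms of its number of coordinates. Squared-polynomial certificates and the use of quadrature come from this line of work. Theorem 3.1 treats all classes of an arbitrary partition simultaneously, with no dependence on the number of coordinates. Rassouli, Rosas and Gündüz (2020) study the order-one constraint as a privacy requirement, with mutual information as the objective.

Our drift is a discrete version of the Föllmer drift, which Eldan (2018) used for mean-field approximation. Separating large coordinates from a nearly Gaussian remainder is a standard method; see Mossel, O'Donnell and Oleszkiewicz (2010).

## 6 Conclusion

For mutually independent attributes, we determined the worst-case accuracy left by demographic parity at every fixed order. We also found the cost of making independent group fairness exact for two classes. Plurality and majority are the extremal labels. These results describe what the constraints permit, and the forced reversals are a reason to inspect the classifiers that optimize under them. The sharp behavior when $k$ grows with $K$, and the case of weakly dependent attributes, remain open.

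# Appendix

## A Moment inequalities and repair

Under Assumption 2.1, hypercontractivity (O'Donnell, 2014, Chapter 10) gives the first inequality below for $\ell\in\mathcal P_d$ and $q\ge2$. The second follows from it and Hölder's inequality $\|\ell\|_2\le\|\ell\|_1^{1/3}\|\ell\|_4^{2/3}$.
$$\|\ell\|_q\le\Big(\frac{q-1}{\pi}\Big)^{d/2}\|\ell\|_2,\qquad\|\ell\|_2\le(3/\pi)^d\|\ell\|_1.\tag{3}$$

We need a form of the usual level-$d$ inequality.

**Lemma A.1.** *Let $1\le d\le L$. Suppose $\ell_{j,s}\in\mathcal P_d$ and $\sum_s\|\ell_{j,s}\|_2^2\le1$ for each $j\in[K]$. Then*
$$\mathbb E\max_j\sum_s\ell_{j,s}^2\le\Big(\frac{2eL}{\pi d}\Big)^d.$$
*In particular, every rate function satisfies $\|r\|_{(d)}\le(2eL/(\pi d))^{d/2}$.*

*Proof.* By (3) and the triangle inequality, $\|\sum_s\ell_{j,s}^2\|_{q/2}\le(q/\pi)^d$. The expected maximum is therefore at most $K^{2/q}(q/\pi)^d$. Take $q=2L/d$. For the last claim, $\|r\|_{(d)}=\sum_j\mathbb E[r_j\ell_j]\le\mathbb E\max_j|\ell_j|$ for suitable $\ell_j\in\mathcal P_d$ with $\|\ell_j\|_2\le1$. ∎

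**Proof of Lemma 4.1.** As $\tilde r$ varies, the arrays $(\beta\,\mathbb E[\tilde r_jx^{[d]}])_{j,d}$ form a compact convex set. Suppose it omits $(-\mathbb E[w_jx^{[d]}])_{j,d}$. Separation gives $\ell_1,\dots,\ell_K\in\mathcal P_k^0$ with
$$-\sum_j\mathbb E[w_j\ell_j]>\beta\,\mathbb E\max_j\ell_j.$$
Subtracting $\ell_1$ from every $\ell_j$ changes neither side, so assume $\ell_1=0$. Put $\sigma=\max_j\|\ell_j\|_2$. The left side is at most $\sigma\sum_d\|w\|_{(d)}$. On the right, (3) gives
$$\mathbb E\max_j\ell_j\ge\max_j\mathbb E(\ell_j)_+=\tfrac12\max_j\|\ell_j\|_1\ge\tfrac12(\pi/3)^k\sigma.$$
This contradicts the choice of $\beta$. ∎

The constant $\kappa$ comes from comparing variance with relative entropy. Write $\operatorname{kl}$ for binary relative entropy. Hoeffding (1963, Theorem 1) proves
$$\operatorname{kl}(q\,\|\,\pi)\ge\frac{(q-\pi)^2}{\kappa\,\pi(1-\pi)},\qquad\pi\le q\le1.\tag{4}$$
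For $\pi<1/2$, equality holds at $q=1-\pi$. For $\pi=1/2$, the ratio of the two sides tends to $1$ as $q\downarrow1/2$.

**Lemma A.2.** *Let $D$ be a probability density relative to $\mu_i$, with variance $\sigma^2$ under $\mu_i$. Then $\mathbb E_{\mu_i}[D\ln D]\ge\sigma^2/\kappa$. Moreover, for an absolute constant $C$ and $0<\lambda\le1/2$,*
$$\mathbb E_{\mu_i}D^{1-\lambda}\le\exp\big(-(\lambda/\kappa-C\lambda^2)\sigma^2\big).$$

*Proof.* Assume $\sigma>0$. Every atom has mass at least $\pi$, so $\sigma^2\ge\rho(\max D-1)^2$. Thus $D\le y_1:=1+\sigma/\sqrt\rho$. Also $1+\sigma^2=\mathbb ED^2\le y_1$, so $y_0:=1-\sigma\sqrt\rho\ge0$.

Let $D^*$ equal $y_1$ with probability $\pi$ and $y_0$ otherwise. It has the same mean and variance as $D$. If $y_0=0$, equality holds in $\mathbb ED^2\le y_1$, and $D$ has the law of $D^*$. Otherwise, take the quadratic that is tangent to $y\ln y$ at $y_0$ and meets it at $y_1$. Since $(y\ln y)'''<0$, this quadratic lies below $y\ln y$ on $[0,y_1]$. In both cases, (4) gives
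$$\mathbb E[D\ln D]\ge\mathbb E[D^*\ln D^*]=\operatorname{kl}(\pi y_1\,\|\,\pi)\ge\sigma^2/\kappa.$$

For the second claim, Taylor's theorem in $\lambda$ gives
$$y^{1-\lambda}\le y-\lambda y\ln y+\tfrac{\lambda^2}{2}\max(y,\sqrt y)\ln^2y\le y-\lambda y\ln y+C\lambda^2(y-1)^2.$$
Take expectations and use $1+z\le e^z$. ∎

## B The drift

**Proof of Lemma 4.2.** Let $\mathcal F_i$ be generated by $J,A_1,\dots,A_i$. The vectors $\xi_i=x_i-u_i$ are martingale differences for this filtration. We have $|u_i|\le\pi^{-1/2}$ and $|\xi_i|\le2\pi^{-1/2}$.

*(a)* Given $\mathcal F_{i-1}$, the density of $A_i$ relative to $\mu_i$ is $D_i(a)=1+\langle u_i,x_i(a)\rangle$. Its variance is $|u_i|^2$. By the chain rule and Bayes' rule,
$$\prod_iD_i(A_i)=\frac{r_J(A)}{p_J}\le\frac1{p_J}.$$
Put $\lambda'=\lambda/\kappa-C\lambda^2$. Lemma A.2 gives $\mathbb E[D_i(A_i)^{-\lambda}e^{\lambda'|u_i|^2}\mid\mathcal F_{i-1}]\le1$. Iterating, we obtain $\mathbb E[e^{\lambda'|u|^2}\mid J]\le p_J^{-\lambda}$. Hence
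$$\mathbb Ee^{\lambda'|u|^2}\le\sum_jp_j^{1-\lambda}\le K^\lambda.$$
Take $\lambda=L^{-1/2}$. Markov's inequality yields
$$\mathbb P(V>y)\le\exp\Big(-\sqrt L\big((1-C\kappa L^{-1/2})y-1\big)\Big).$$
For $y\ge1+C'L^{-1/2}$, with $C'$ large enough, this is at most $e^{-\sqrt L(y-1)/2}$. Integrating it against $d\,y^{d-1}$ over $y\ge1$ proves (a). In particular, $\mathbb E|u|^{2d}=O(L^d)$.

*(b)* For a deterministic tuple $y$, orthogonality of martingale differences gives
$$\mathbb E\langle y,\xi\rangle^2=\sum_i\mathbb E\langle y_i,\xi_i\rangle^2\le\sum_i\mathbb E\langle y_i,x_i\rangle^2=|y|^2.$$
Since $u=x-\xi$, it follows that $\mathbb E\langle y,u\rangle^2\le4|y|^2$. Condition on $y=u'$ and use (a).

*(c)* Choose unit vectors $c^j$ so that the sum in (c) equals $\mathbb E\langle c^J,x^{[d]}-u^{[d]}\rangle$. For $S=\{i_1<\dots<i_d\}$, telescoping gives
$$x_S-u_S=\sum_{s=1}^dx_{i_1}\otimes\dots\otimes x_{i_{s-1}}\otimes\xi_{i_s}\otimes u_{i_{s+1}}\otimes\dots\otimes u_{i_d}.$$
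Fix $s$, pair the $s$-th term with $c^J$, and sum over $S$. The result has the form $\langle N,u^{[d-s]}\rangle$, where $N=\sum_iB_i\xi_i$.

Here the rows of the matrix $B_i$ are indexed by the coordinates of $u^{[d-s]}$. Its entries are linear combinations of the coordinates of $x^{[s-1]}$ that involve only attributes before $i$. Every coordinate of $c^J$ appears exactly once as a coefficient, over all entries of all the $B_i$.

Consequently $B_i$ is $\mathcal F_{i-1}$-measurable. For each fixed value of $J$, the squared $L^2(\mu)$ norms of all the entries sum to $1$. Martingale orthogonality and Lemma A.1 give
$$\mathbb E|N|^2=\sum_i\mathbb E|B_i\xi_i|^2\le\frac4\pi\,\mathbb E\sum_i\|B_i\|_F^2=O(L^{s-1}),$$
where the last bound is immediate if $s=1$. By (a), $\mathbb E|u^{[d-s]}|^2=O(L^{d-s})$. Cauchy–Schwarz bounds each of the $d$ terms by $O(L^{(d-1)/2})$. ∎

## C The balancing classifier

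For a unit tuple $v$, write $\delta(v)=\max_i|v_i|$.

**Lemma C.1.** *For unit tuples $v,v'$ and $0\le d\le2m+1$,*
$$\big|\mathbb E_\mu[\psi(\langle v,x\rangle)x^{[d]}]-\mathbb E[\psi(G)H_d(G)]\,v^{[d]}\big|=O(\delta(v)),\tag{5}$$
$$\big|\mathbb E_\mu[(\psi(\langle v,x\rangle)-1)(\psi(\langle v',x\rangle)-1)]\big|=O\big(\delta(v)+\delta(v')+|\langle v,v'\rangle|\big).\tag{6}$$

*Proof.* Write $\psi(z)=\int\hat\psi(s)e^{\mathrm isz}\,ds$. All absolute moments of $\hat\psi$ are finite. Put
$$\phi_i=\mathbb Ee^{\mathrm is\langle v_i,x_i\rangle},\qquad\zeta_i=\mathbb E[e^{\mathrm is\langle v_i,x_i\rangle}x_i].$$
Taylor's theorem and Bessel's inequality give
$$\big|\phi_i-e^{-s^2|v_i|^2/2}\big|=O(|s|^3|v_i|^3),\qquad|\zeta_i|\le|s||v_i|,\qquad|\zeta_i-\mathrm isv_i|=O(s^2|v_i|^2).$$
By independence, $\mathbb E[e^{\mathrm is\langle v,x\rangle}x_S]=\zeta_S\prod_{i\notin S}\phi_i$. For $|S|=d$, the scalar product over $i\notin S$ differs from $e^{-s^2/2}$ by $O(\delta(v)(1+|s|)^3)$. Telescoping the tensor product then gives
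$$\big|\mathbb E[e^{\mathrm is\langle v,x\rangle}x_S]-(\mathrm is)^de^{-s^2/2}v_S\big|=O\big(\delta(v)(1+|s|)^{d+3}|v_S|\big).$$
Take the Euclidean norm over $S$, using $|v^{[d]}|\le1$, and integrate against $\hat\psi$. The coefficient of $v^{[d]}$ is $\mathbb E\psi^{(d)}(G)=\mathbb E[\psi(G)H_d(G)]$. This proves (5).

The same scalar estimate gives
$$\mathbb Ee^{\mathrm i\langle sv+s'v',x\rangle}=e^{-|sv+s'v'|^2/2}+O\big((\delta(v)+\delta(v'))(|s|+|s'|)^3\big).$$
The exponential on the right is within $|ss'\langle v,v'\rangle|$ of $e^{-(s^2+s'^2)/2}$. Integrate against $\hat\psi(s)\hat\psi(s')$ and apply (5) with $d=0$ to obtain (6). ∎

**Proof of Lemma 4.3.** Since $m\ge1$, we have $\tau\le|u|/\sqrt{\kappa L}$. Together with $|u_i|\le\pi^{-1/2}$, this gives $\tau\,\delta(v)=O(L^{-1/2})$ pointwise. By (2) and (5), for $1\le d\le2m+1$,
$$\mathbb E_\mu[f_jx^{[d]}]=-\gamma^{2m}m!\,\mathbf 1\{d=2m\}\,\mathbb E[\mathbf 1\{J=j\}\tau v^{[d]}]+O(p_jL^{-1/2}),$$
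with the error measured in Euclidean norm. Also,
$$\big|\tau v^{[2m]}-(\kappa L)^{-m}u^{[2m]}\big|\le(V^m-1)_+.$$
Note that $\mathbb E[\mathbf 1\{J=j\}x^{[d]}]=\mathbb E_\mu[r_jx^{[d]}]$. Parts (a) and (c) of Lemma 4.2 now prove both claims with $(f_j)_j$ in place of $b$, with error $O(L^{-1/2})$.

It remains to control the normalization. Let $(u',v',\tau')$ be an independent copy of $(u,v,\tau)$. By (6) and Lemma 4.2(b),
$$\|f-1\|_2^2=O\Big(\mathbb E\,\tau\tau'\big(\delta(v)+\delta(v')+|\langle v,v'\rangle|\big)\Big)=O\Big(L^{-1/2}+\frac{\mathbb E|\langle u,u'\rangle|}{L}\Big)=O(L^{-1/2}).$$
Since $\psi$ is bounded, $f_j=O(p_j)$ pointwise. Hence $|b_j-f_j|=O(p_j|f-1|)$, and $\sum_j\|b_j-f_j\|_2=O(L^{-1/4})$. By Bessel's inequality, replacing $(f_j)_j$ by $b$ changes each seminorm by at most this amount. ∎

## D Worst-case accuracy

We first lift rate functions to classifiers. Suppose $r'$ is a $k$-fair rate function with $r'\ge\lambda r$. Then
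$$h'(z,a)=\lambda h(z,a)+r'(a)-\lambda r(a)\tag{7}$$
is a classifier with rate function $r'$, and $h'\ge\lambda h$.

**Proof of Theorem 3.1, part 1.** For $k=1$, the function $\pi w^0$ from (1) is a $1$-fair rate function that dominates $\pi r$.

For $k\ge2$, fix $\gamma$ and put $w=\gamma^{2m}\alpha\,w^0+b$. Consider the first summand level by level.

- At levels $1\le d<2m$, Lemma A.1 bounds its disparity by $O(L^{d/2-m})=O(L^{-1/2})$.
- At level $2m$, its moments equal those of $\gamma^{2m}m!(\kappa L)^{-m}r$. For odd $k$, the factor $\pi$ in $\alpha$ cancels the factor $1/\pi$ from (1).
- For odd $k$, its disparity at level $k$ is zero.

Lemma 4.3 therefore gives $\sum_{d=1}^k\|w\|_{(d)}=O(L^{-1/4})$. The sum $\sum_jw_j$ is a constant equal to $1+O(L^{-1})$. Apply Lemma 4.1 and divide by the new coordinate sum. The result is a $k$-fair rate function that dominates
$$\big(1-O(L^{-1/4})\big)\gamma^{2m}\alpha\,r.$$
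All estimates are uniform in $M$, $\mu$ and $r$. Since $\gamma<1$ was arbitrary, (7) proves the claim. ∎

Both upper bounds use the following certificate. If $Q_j\in\mathcal P_k$ and $\mathbb EQ_j=1$ for each $j$, then every $k$-fair classifier satisfies
$$\sum_j\mathbb E[h_jQ_j]=\sum_j\mathbb Eh_j=1.\tag{8}$$

**Proof of Theorem 3.1, part 2.** Fix a small $\varepsilon>0$. By the sharpness of (4), choose $q\in(\pi,1)$ such that
$$\theta^2:=\frac{(q-\pi)^2}{\pi(1-\pi)}\ge(1-\varepsilon)\,\kappa\operatorname{kl}(q\,\|\,\pi),\qquad\theta>0.$$
Use the distribution of Section 3.1 with $n=\lfloor(1-\varepsilon)L/\operatorname{kl}(q\,\|\,\pi)\rfloor$. The label is a function of $X$, so the Bayes accuracy is $1$.

By Stirling's formula, a block scores at least $qn$ with probability $\pi e^{-n\operatorname{kl}(q\|\pi)-o(n)}$. For large $K$ this is at least $K^{-1+\varepsilon/2}$. Thus the event $E$ that the winner scores at least $qn$ satisfies $\mathbb P(E^c)\le\exp(-K^{\varepsilon/2})$.

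Let $y^j\in\mathbb R^n$ list the standardized votes of block $j$, and let $F_j$ be its flag. With $e_m$ the elementary symmetric polynomial, define
$$Q_j=\binom nm^{-1}e_m(y^j)^2\cdot\begin{cases}1,&k\text{ even},\\F_j/\pi,&k\text{ odd}.\end{cases}$$
These functions are nonnegative, belong to $\mathcal P_k$, and have mean $1$.

The votes are bounded, so counting terms with a repeated index gives $m!\,e_m(y)=(\sum_iy_i)^m+O(n^{m-1})$. On $E$, we have $F_Y=1$ and $\sum_iy_i^Y\ge n\theta$. Hence, on $E$,
$$Q_Y\ge(1-o(1))\frac{(n\theta^2)^m}{\pi^{k-2m}m!}\ge(1-o(1))\frac{(1-\varepsilon)^{2m}}{\alpha}.$$
By (8), $\mathbb E[h_YQ_Y]\le1$. Therefore
$$\operatorname{acc}(h)\le\mathbb P(E^c)+(1+o(1))(1-\varepsilon)^{-2m}\alpha.$$
The first term is $o(\alpha)$, and $\varepsilon$ was arbitrary. ∎

**Proof of Proposition 3.2.** The bound for $k=1$ was proved above.

For $2\le k\le L$, apply Lemma 4.1 directly to $w^0$. The bound in Lemma A.1 increases with $d$ on $[1,L]$, and $m\ge k/3$. Therefore
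$$\sum_{d=1}^k\|w^0\|_{(d)}\le2k\rho^{-k}\Big(\frac{eL}{\pi m}\Big)^m\le C_\pi^k(L/k)^m.$$
The repaired function dominates $r$. After enlarging $C_\pi$, its coordinate sum is at most $C_\pi^k(L/k)^m$. Normalize and apply (7).

For the upper bound, take $n=\lfloor\log_2K\rfloor\ge L/2$ uniform signs as attributes, and let $Y=A$. Put $N=\sum_{d\le m}\binom nd$. For a label $y\in\{\pm1\}^n$, use Rao's certificate
$$Q_y(a)=\frac1N\Big(\sum_{|S|\le m}\prod_{i\in S}a_iy_i\Big)^2,$$
and take $Q_j=1$ for unused labels. Since $\mathbb EQ_y=1$ and $Q_y(y)=N$, (8) bounds the accuracy by $1/N$. For $m\ge1$, this is at most $(m/n)^m\le(k/L)^m$. For $m=0$ the claimed bound is trivial.

If $k\ge\log_2K$, a $k$-fair prediction in this example is independent of $Y$. Its accuracy is at most $2^{-n}\le2/K$. Uniform guessing always has accuracy $1/K$. ∎

## E Two classes

Let $\varphi$ be the standard Gaussian density. By definition, $\varphi(s_p)=\varphi(t_p)/2$. Differentiation gives $\Psi'(p)=t_p/s_p$, which decreases in $p$. Thus $\Psi$ is concave on $[0,1]$.

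**Lemma E.1.** *Let $U\in[0,1]$ have mean $p$, and let $G$ be a standard Gaussian on the same probability space. There is $U'\in[0,1]$ with*
$$\mathbb EU'=p,\qquad\mathbb E[U'G]\le0,\qquad\mathbb E|U-U'|\le\Psi(p).$$

*Proof.* Assume $0<p<1$, since the other cases are trivial. Write $t=t_p$, $s=s_p$ and $\omega=\bar\Phi(s)$. Then $\omega\le\min(p,1-p)$.

Set $U'=1$ on $\{G<-s\}$ and $U'=0$ on $\{G>s\}$. This adds some mass $\omega_1\le\omega$ and removes some mass $\omega_2\le\omega$. On $\{|G|\le s\}$, scale down either $U$ or $1-U$ so that the mass there becomes $p-\omega\in[0,1-2\omega]$. The mean is now $p$, and the total change is
$$\omega_1+\omega_2+|\omega_1-\omega_2|\le2\omega=\Psi(p).$$

Mass $p-\omega$ in the middle region has the largest first moment when it fills $\{t<G\le s\}$. Hence
$$\mathbb E[U'G]\le-\varphi(s)+\big(\varphi(t)-\varphi(s)\big)=0.\qquad∎$$

**Proof of Theorem 5.1, part 1.** Assume $\nu>0$. It suffices to find a $1$-fair rate function $r'$ close to $r$. Indeed, scaling down $h$ or $1-h$ within each intersection produces $h'$ with rate function $r'$ and $\mathbb E|h-h'|=\mathbb E|r-r'|$.

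By linear programming duality, the least such distance is
$$\max_{\ell\in\mathcal P_1^0}\Lambda(\ell),\qquad\Lambda(\ell)=\min_{0\le r'\le1}\mathbb E\big[|r-r'|+\ell r'\big].$$
Let $\ell=\sum_i\ell_i(A_i)$ be optimal, with each $\ell_i$ of mean zero. Testing $r'=\mathbf 1\{\ell<0\}$ gives $0\le\Lambda(\ell)\le1-\|\ell\|_1/2$. By (3), $\|\ell\|_2\le6/\pi$.

Let $I=\{i:\|\ell_i\|_2>\sqrt\nu\}$, and split $\ell=\ell_I+\ell_{I^c}$. The violation bound gives $|\mathbb E[\ell_ir]|\le\nu\|\ell_i\|_2$. Hence
$$|\mathbb E[\ell_Ir]|\le\nu\sum_{i\in I}\|\ell_i\|_2\le\sqrt\nu\,\|\ell\|_2^2.$$

For the other coordinates, we use the mean central limit theorem (Goldstein, 2010). It states that a sum of independent centered variables $X_i$, with total variance $\sigma^2>0$, is within Wasserstein-1 distance $\sum_i\mathbb E|X_i|^3/\sigma^2$ of $N(0,\sigma^2)$. For $i\notin I$ we have $|\ell_i|\le\sqrt{\nu/\pi}$. We can therefore couple $A_{I^c}$ with a standard Gaussian $G$, jointly independent of $A_I$, so that
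$$\mathbb E|\ell_{I^c}-\sigma G|\le\sqrt{\nu/\pi},\qquad\sigma=\|\ell_{I^c}\|_2.$$
This is also true when $\sigma=0$.

Apply Lemma E.1 to $U=r(A)$, conditionally on each value of $A_I$. The resulting $U'$ satisfies $\mathbb E[\ell_IU']=\mathbb E[\ell_Ir]$ and $\mathbb E[U'G]\le0$. By concavity,
$$\mathbb E|r-U'|\le\mathbb E\,\Psi(\mathbb E[r\mid A_I])\le\Psi(p).$$
Testing $r'=\mathbb E[U'\mid A]$ and using Jensen's inequality gives
$$\Lambda(\ell)\le\Psi(p)+\big(36\pi^{-2}+\pi^{-1/2}\big)\sqrt\nu.\qquad∎$$

**Proof of Theorem 5.1, part 2.** One attribute can change $Y$ only when the sum of the others takes one particular value. The violation of the perfect classifier is therefore $O_\pi(M^{-1/2})$. Its acceptance rate tends to $p$, so part 1 bounds the optimal fair error by $\Psi(p)+o(1)$.

Write $t=t_p$ and $s=s_p$. Any $1$-fair rate function satisfies $\mathbb E[rS]=0$, so its error equals $\mathbb E[|Y-r|+rS/s]$. The integrand is affine in $r\in[0,1]$ and equals $\lambda(S)+\chi(S)\,|r-r^*(S)|$, where
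$$r^*(z)=\mathbf 1\{z<-s\}+\mathbf 1\{t<z\le s\},$$
$$\big(\lambda(z),\chi(z)\big)=\begin{cases}\big(\min(1,z/s),\ |1-z/s|\big),&z>t,\\ \big(\min(0,1+z/s),\ |1+z/s|\big),&z\le t.\end{cases}$$
The function $\lambda$ has at most linear growth and one discontinuity. The central limit theorem and $\mathbb ES^2=1$ give
$$\mathbb E\lambda(S)\to2\bar\Phi(s)+\frac{\varphi(t)-2\varphi(s)}{s}=\Psi(p).$$
This is the matching lower bound.

For optimal classifiers it also forces $\mathbb E[\chi(S)|r-r^*(S)|]\to0$. The function $\chi$ is bounded away from zero outside any neighborhood of $\{-s,s\}$, and the limiting law of $S$ has no atoms. Hence $\mathbb E|r-r^*(S)|\to0$. ∎
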